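# A sharp bound on the number of cycles needed by self-normalized portmanteau tests for SARMA models with uncorrelated but periodically modulated error terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boubacar Maïnassara and Ilmi Amir check seasonal ARMA (SARMA) models with dependent errors by comparing a self-normalized statistic, built on $m$ residual autocorrelations, with tabulated quantiles. We ask how much data this requires when the errors have a periodic pattern of their own and the sample covers $N$ of its cycles. The SARMA model is fixed. Under mixing and nondegeneracy conditions, we let the period of the errors tend to infinity first, and then $m$. The test keeps its level $\alpha$ uniformly over the patterns if and only if $N/m^{5/4}\to\infty$. If $m^{5/2}/N^2\to\tau$, its worst size tends to $\Phi(\tau/3-z_\alpha)$. For every nonconstant scalar volatility factor, however weak, the size tends to $\alpha$, then to $1$, then to $0$ as the number of lags increases relative to $N$.

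**AMS subject classifications:** Primary 62M10, 62F03, 62F05; secondary 60B20, 34B30.

**Keywords:** Conic intrinsic volumes, Hill's equation, portmanteau test, seasonal heteroscedasticity, self-normalization, weak SARMA models.

## 1. Introduction

A series $(X_t)$ follows a multiplicative SARMA$(p,q)(P,Q)_s$ model when
$$a_{\theta_0}(L)\,\mathbf a_{\theta_0}(L)X_t=b_{\theta_0}(L)\,\mathbf b_{\theta_0}(L)\epsilon_t. \tag{1}$$
Here $L$ is the backshift operator, $a_\theta,b_\theta$ are polynomials of orders $p,q$ in $L$, and $\mathbf a_\theta,\mathbf b_\theta$ are polynomials of orders $P,Q$ in $L^s$. All have constant term one, and $\theta$ collects their other coefficients. The model is called weak when the $\epsilon_t$ are only assumed to be uncorrelated.

For weak ARMA models, Francq, Roy and Zakoïan (2005) showed that the Box–Pierce statistic has a limit that depends on nuisance parameters. Boubacar Maïnassara and Saussereau (2018) removed them with the self-normalization of Kiefer, Vogelsang and Bunzel (2000) and Lobato (2001). Boubacar Maïnassara and Ilmi Amir (2019), hereafter BMIA, carried this over to (1). For fixed $m$ and a fixed stationary mixing noise, their Theorem 4 gives the limit
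$$\mathcal U_m=W(1)'\Big\{\int_0^1\big(W(r)-rW(1)\big)\big(W(r)-rW(1)\big)'dr\Big\}^{-1}W(1), \tag{2}$$
where $W$ is a standard Brownian motion in $\mathbb R^m$.

Two features of seasonal data strain this result. Many lags are needed to see the seasonal autocorrelations. Moreover the errors often have a periodic volatility (Andersen and Bollerslev, 1997), possibly with a long period. Daily data with a weekly SARMA structure and an annual volatility pattern are an example. Such a pattern averages out over many cycles, and the question is how many.

It is known that self-normalized limits cease to be pivotal when the variance moves on the time scale of the sample. See Casini (2021), which is the closest earlier work, Demetrescu, Hanck and Kruse-Becher (2022), and Heinrichs and Mies (2026). Patilea and Raïssi (2013) correct the classical portmanteau tests in that setting. Casini reports that self-normalized tests can then be severely undersized. To our knowledge, none of these works relates the distortion to the number of lags and the number of cycles.

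This paper gives that relation in the limit of a long period, with $m\to\infty$ afterwards. With $N$ cycles, the statistic has a relative upward bias $8\Delta m^2/N^2$ when $m=o(N)$, where $\Delta$ is Watson's distance between the seasonal pattern and a flat one. Its relative standard deviation is $2/\sqrt m$. The two balance at $N\asymp m^{5/4}$. Above this threshold the tabulated quantiles remain valid, whatever the periodic fourth-order structure of the noise. Below it, no version of the theorem of BMIA that is uniform in the seasonal pattern can hold.

Section 2 describes the errors and the estimator. Section 3 states the results, Section 4 illustrates them, and Section 5 concludes. The proofs are in the appendix.

## 2. Estimating SARMA models with periodically modulated errors

We observe $X_1,\dots,X_n$ from the causal solution of (1), with
$$\epsilon_t=\sigma(t/S)'\eta_t,\qquad n=NS. \tag{3}$$
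The integer $S$ is the period of the errors. The orders, the period $s$ and $\theta_0$ are fixed.

**(B1):** The function $\sigma:\mathbb R\to\mathbb R^k$ is continuous and 1-periodic. The process $(\eta_t)$ is strictly stationary, centered and serially uncorrelated, with identity variance. For some $\nu_0>0$, we have $\mathbb E|\eta_t|^{4+2\nu_0}<\infty$, and its strong mixing coefficients satisfy $\sum_h\alpha_\eta(h)^{\nu_0/(2+\nu_0)}<\infty$.

A constant $\sigma$ gives the errors of BMIA. The case $k=1$ is the usual multiplicative volatility model. With $k>1$, the nature of the dependence may also change with the season.

Let $e_t(\theta)$ be the residuals computed with zero initial values, and let $\hat\theta_n$ minimize $\sum_te_t^2(\theta)$ over $\Theta$. Define $\psi_j(\theta)$ by
$$\frac{a_\theta\mathbf a_\theta\, b_{\theta_0}\mathbf b_{\theta_0}}{b_\theta\mathbf b_\theta\, a_{\theta_0}\mathbf a_{\theta_0}}(z)=\sum_{j\ge0}\psi_j(\theta)z^j,$$
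and let $\dot\psi_j$ be the gradient of $\psi_j$ at $\theta_0$.

**(B2):** The set $\Theta$ is a compact set of causal and invertible parameters, with $\theta_0$ in its interior. The ratio above equals $1$ only at $\theta_0$. The matrix $J=\sum_j\dot\psi_j\dot\psi_j'$ is invertible.

Put $\Psi_m=(\dot\psi_1,\dots,\dot\psi_m)'$ and $\pi_i=\mathbf e_i-\Psi_mJ^{-1}\dot\psi_i$. Here $\mathbf e_i$ is the $i$th basis vector of $\mathbb R^m$, and $\mathbf e_i=0$ for $i>m$. Freezing the season at $x$, write $\epsilon_t^x=\sigma(x)'\eta_t$, and let $\Gamma(x)$ be the long-run variance of $\epsilon_t^x\sum_{i\ge1}\pi_i\epsilon^x_{t-i}$.

**(B3):** The matrix $\Gamma(x)$ is positive definite for every $x$.

For instance, (B3) holds for every $m$ in the SARMA$(0,1)(0,1)_s$ model simulated by BMIA, when $k=1$, $\sigma>0$ and $\eta$ is iid. Indeed no nontrivial combination of $z/(1-b_{01}z)$ and $z^s/(1-\mathbf b_{01}z^s)$ is a polynomial, so the $\pi_i$ span $\mathbb R^m$.

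## 3. Diagnostic checking with a finite number of cycles

Let $\hat e_t=e_t(\hat\theta_n)$, let $\dot e_t$ be the gradient of $e_t$ at $\hat\theta_n$, and let $\hat e_{t,m}=(\hat e_{t-1},\dots,\hat e_{t-m})'$. Put
$$\hat\Psi_m=\frac1n\sum_t\hat e_{t,m}\dot e_t',\qquad \hat J=\frac1n\sum_t\dot e_t\dot e_t',\qquad \hat y_t=\hat e_t\big(\hat e_{t,m}-\hat\Psi_m\hat J^{-1}\dot e_t\big).$$
With $\hat\gamma_m=n^{-1}\sum_t\hat e_t\hat e_{t,m}$ and $\hat S_t=\sum_{j\le t}(\hat y_j-\bar y)$, the statistic of BMIA is
$$Q_m^{\rm SN}=n\,\hat\gamma_m'\Big(n^{-2}\sum_t\hat S_t\hat S_t'\Big)^{-1}\hat\gamma_m .$$
The test rejects when $Q_m^{\rm SN}>c_m$, where $c_m$ is the $(1-\alpha)$-quantile of $\mathcal U_m$ and $\alpha\in(0,1)$ is fixed. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

### 3.1. Self-normalized asymptotic distribution

A *profile* is a continuous 1-periodic function $\Sigma$, with positive definite $m\times m$ values, such that $\int_0^1\Sigma=I_m$. It is *scalar* if $\Sigma=fI_m$, and we then identify it with $f$. Let $\mathcal U_{m,N}(\Sigma)$ be the functional (2) of
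$$W(r)=\int_0^r\Sigma(Nx)^{1/2}d\mathcal B(x),$$
where $\mathcal B$ is a standard Brownian motion in $\mathbb R^m$.

**Proposition 1.** *Assume (B1)–(B3), fix $m$ and $N$, and let $S\to\infty$. Then $Q_m^{\rm SN}$ converges in distribution to $\mathcal U_{m,N}(\Sigma)$, where $\Sigma=\bar\Gamma^{-1/2}\Gamma\,\bar\Gamma^{-1/2}$ and $\bar\Gamma=\int_0^1\Gamma$. If $k=1$, the profile is scalar, with $f=\sigma^4/\int_0^1\sigma^4$.*

This is the analogue for residual autocorrelations of the limit in Casini (2021). The Ljung–Box version of BMIA has the same limit, since its correction matrix tends to $I_m$. The asymptotic size of both tests is therefore
$$\alpha_{m,N}(\Sigma)=\mathbb P\{\mathcal U_{m,N}(\Sigma)>c_m\}.$$
From now on $m\to\infty$, and $N$ depends on $m$.

### 3.2. The critical number of cycles

Given a profile, let $f=m^{-1}\operatorname{tr}\Sigma$ and $f_j=\int_0^1e^{2\pi ijx}f(x)dx$. Define
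$$\Delta(\Sigma)=\Delta(f)=\sum_{j\ne0}\frac{|f_j|^2}{4\pi^2j^2}.$$
This is Watson's (1961) distance between $f$ and the uniform density on the circle. It lies in $[0,1/12)$ and vanishes only for constant $f$. It approaches $1/12$ when $f$ concentrates near one point.

**Theorem 2.** *Suppose that $m/N\to0$ and $m^{5/2}/N^2\to\tau\in[0,\infty]$. Let $\Sigma_m$ be any profiles with $\Delta(\Sigma_m)\to\Delta$.*

*(i) If $\tau<\infty$, then*
$$\frac{\mathcal U_{m,N}(\Sigma_m)-4m^2}{8m^{3/2}}\xrightarrow{\ d\ }\mathcal N(4\tau\Delta,1)\qquad\text{and}\qquad\alpha_{m,N}(\Sigma_m)\to\Phi(4\tau\Delta-z_\alpha).$$

*(ii) If $\tau=\infty$, then $N^2m^{-4}\{\mathcal U_{m,N}(\Sigma_m)-4m^2\}\to32\Delta$ in probability. If moreover $\Delta>0$, then $\alpha_{m,N}(\Sigma_m)\to1$.*

No regularity or boundedness of the profiles is required uniformly in $m$. The fourth-order structure of the noise enters only through a trace.

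**Corollary 3.** *If $m^{5/2}/N^2\to\tau\in[0,\infty]$, with no condition on $m/N$, then*
$$\sup_\Sigma\alpha_{m,N}(\Sigma)\longrightarrow\Phi(\tau/3-z_\alpha).$$
*The supremum over scalar profiles has the same limit. In particular, the worst size tends to $\alpha$ if and only if $N/m^{5/4}\to\infty$.*

### 3.3. Beyond the threshold

We now fix a scalar profile $f$. For $\lambda>0$, let $Y(\lambda)+2$ be the trace of the monodromy matrix of Hill's equation $y''=\lambda fy$ on $[0,1]$. Let $u_\lambda$ be the 1-periodic solution of $-u''+\lambda fu=1$. Put
$$d(\lambda)=\frac{\lambda Y'(\lambda)}{\sqrt{Y(\lambda)(Y(\lambda)+4)}},\qquad T(\lambda)=\int_0^1u_\lambda .$$
We shall see that $d$ increases continuously from $0$ to $\infty$. Define
$$\ell_f(\gamma)=\frac1{\gamma^2\,T(d^{-1}(\gamma))}\quad(0<\gamma<\infty),\qquad \ell_f(\infty)=\frac{4}{(\int_0^1\sqrt f)^2\int_0^1f^{-1}}.$$

**Theorem 4.** *Suppose that $m/N\to\gamma\in(0,\infty]$.*

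*(i) For every scalar profile $f$, $\ \mathcal U_{m,N}(f)/m^2\to\ell_f(\gamma)$ in probability.*

*(ii) If $f$ is not constant, then $\ell_f(\gamma)>4$ for $0<\gamma<\sqrt{12\Delta(f)}$, whereas $\lim_{\gamma\to\infty}\ell_f(\gamma)=\ell_f(\infty)<4$.*

*(iii) If $\gamma<1$, the smallest critical value that has level $\alpha$ for all scalar profiles is equivalent to $12m^2/(3-2\gamma^2)$.*

Since $c_m\sim4m^2$, the size is far from monotone in $m$.

**Corollary 5.** *Let $f$ be a nonconstant scalar profile and let $\gamma_1<\sqrt{12\Delta(f)}$. There is a finite $\gamma_2$ such that, as $m\to\infty$,*
$$\alpha_{m,N}(f)\to\begin{cases}\alpha&\text{if } m/N^{4/5}\to0,\\ 1&\text{if } m/N^{4/5}\to\infty\text{ and }m\le\gamma_1N,\\ 0&\text{if } m\ge\gamma_2N.\end{cases}$$

## 4. Illustrations

### 4.1. Stationary errors

The errors (3) are not stationary, but this is not the cause of the distortion. Let $(\phi_t)$ be a stationary Markov chain on $\mathbb Z/S\mathbb Z$, independent of $\eta$. At each step it advances by one with probability $1-S^{-2}$, and is otherwise redrawn uniformly. Put $\epsilon_t=\sigma(\phi_t/S)'\eta_t$. For each $S$, this noise satisfies assumptions (A0), (A1) and (A3) of BMIA. It also satisfies their (A4) when $\eta$ is iid Gaussian.

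With probability at least $1-N/S$, no redraw occurs during the sample. Conditioning on $(\phi_t)$, the proof of Proposition 1 shows that the limit law is the mixture of the laws of $\mathcal U_{m,N}(\Sigma(\cdot+x))$ over a uniform $x$. Since $\Delta$, $d$ and $T$ are invariant under shifts, the limits in Theorems 2 and 4 and their corollaries hold for these errors too. The obstruction thus arises inside the class of noises treated by BMIA.

### 4.2. Explicit values

For $\alpha=5\%$, Corollary 3 gives the following limits. They are values of the formula, not simulations.

| $\tau=\lim m^{5/2}/N^2$ | 0 | 1 | 3 | 6 |
|---|---|---|---|---|
| worst size (%) | 5.0 | 9.5 | 26.0 | 63.9 |

For $f(x)=1+\varepsilon\cos2\pi x$ with $0<\varepsilon<1$, we have $\Delta=\varepsilon^2/(8\pi^2)$. The size then tends to one whenever $N^{4/5}\ll m\le0.38\,\varepsilon N$.

### 4.3. A normalization that needs only $m+1$ cycles

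The exponent $5/4$ comes from the normalization and not from the testing problem. Suppose that $S$ is known, and sum $\hat y_t$ over each cycle. By the proof of Proposition 1, the $N$ normalized sums converge to iid nondegenerate centered Gaussian vectors, whatever the profile. If $N>m$, their Hotelling statistic, multiplied by $(N-m)/\{m(N-1)\}$, has the limit $F_{m,N-m}$. This grouping is in the spirit of Ibragimov and Müller (2010).

## 5. Conclusion

In the limit of a long error period, the self-normalized test of BMIA is robust to all periodic patterns of the form (3) exactly when the number of cycles outgrows $m^{5/4}$. With fewer cycles it can reject a correct model with probability close to one.

Our limits are iterated, and the SARMA period $s$ is held fixed. We have not treated a joint limit in $m$ and $S$, nor the limit of the statistic for nonscalar profiles when $m/N$ stays away from zero.

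## Appendix A. Proofs

The letter $C$ denotes a constant. After the first proof it is absolute, and the letters $a,b,p,q$ no longer refer to the SARMA model.

### Proof of Proposition 1

We allow $\epsilon_t=\sigma_{t,n}'\eta_t$, where the $\sigma_{t,n}$ are deterministic, uniformly bounded, and satisfy $\max_{1\le t\le n}|\sigma_{t,n}-\sigma(Nt/n)|\to0$.

As in Francq and Zakoïan (1998), there is $\rho<1$ such that the $\psi_j$ and their first two derivatives are $O(\rho^j)$, uniformly on $\Theta$. Moreover $e_t(\theta)-\sum_j\psi_j(\theta)\epsilon_{t-j}$ and its first two derivatives have suprema over $\Theta$ that are $O(\rho^t)$ in $L^2$.

Let $\bar\sigma(r)=\int_0^r|\sigma(Nx)|^2dx$. Approximating $\sigma$ by step functions and using the ergodic theorem, we get
$$\mathbb E\sup_{r\le1}\Big|\frac1n\sum_{t\le nr}\epsilon_{t-i}\epsilon_{t-j}-\mathbf 1_{i=j}\,\bar\sigma(r)\Big|\to0. \tag{4}$$
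The left side is bounded uniformly in $i,j$, so (4) can be summed against geometrically decreasing coefficients. The mean squared residual thus converges uniformly to $\bar\sigma(1)\sum_j\psi_j(\theta)^2$. Hence $\hat\theta_n\to\theta_0$ and $\hat\Psi_m\hat J^{-1}\to\Psi_mJ^{-1}$ in probability.

For $i\ge1$ and real weights $b_t$, Davydov's (1968) inequality gives
$$\mathbb E\Big|\sum_tb_t\,\eta_t\otimes\eta_{t-i}\Big|^2\le C(i+1)\sum_tb_t^2. \tag{5}$$
Let $z_t(\theta)=e_t(\theta)\,(e_{t-1}(\theta),\dots,e_{t-m}(\theta),\partial e_t(\theta)/\partial\theta')'$. By Taylor's formula and (4), uniformly in $r$,
$$\frac1{\sqrt n}\sum_{t\le nr}z_t(\hat\theta_n)=\frac1{\sqrt n}\sum_{t\le nr}\sum_{i\ge1}\binom{\mathbf e_i}{\dot\psi_i}\epsilon_t\epsilon_{t-i}+\bar\sigma(r)\binom{\Psi_m}{J}\sqrt n(\hat\theta_n-\theta_0)+o_{\mathbb P}\big(1+\sqrt n|\hat\theta_n-\theta_0|\big).$$
With probability tending to one, the lower block vanishes at $r=1$. So $\sqrt n(\hat\theta_n-\theta_0)=O_{\mathbb P}(1)$ by (5). Multiplication by $(I_m,\,-\hat\Psi_m\hat J^{-1})$ removes the second term. Therefore
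$$\hat W(r):=n^{-1/2}\sum_{t\le nr}\hat y_t=n^{-1/2}\sum_{t\le nr}\sum_i\pi_i\epsilon_t\epsilon_{t-i}+o_{\mathbb P}(1),$$
both in $L^2[0,1]$ and at each fixed $r$.

In the last sum, truncate at $i\le K$, replace $\sigma(N\cdot)$ by a step function of mesh $1/K$, and round $r$ down to that mesh. By (5), the mean square error tends to zero uniformly in $r$, as $n\to\infty$ and then $K\to\infty$. What remains is a linear function of $K$ block sums of a stationary mixing sequence. By Herrndorf (1984), these are asymptotically independent and Gaussian.

Thus $\hat W$ converges in $L^2[0,1]$, jointly with its finite-dimensional distributions, to $\int_0^r\Gamma(Nx)^{1/2}d\mathcal B(x)$. Since $\sqrt n\hat\gamma_m=\hat W(1)$ with probability tending to one, the continuous mapping theorem applies. Finally, (2) is invariant under invertible linear maps of $W$. $\square$

### A random quadratic form

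Let $(a_k)_{k\ge1}$ be a positive summable sequence that may depend on $m$, and let $\xi_0,\xi_1,\dots$ be iid $\mathcal N(0,I_m)$. Put
$$\mathcal R=\xi_0'\Big(\sum_{k\ge1}a_k\xi_k\xi_k'\Big)^{-1}\xi_0,\qquad p_k=\frac{a_k}{1+a_k},\qquad\delta=\sum_kp_k,\qquad\varsigma=2\sum_kp_k(1-p_k).$$

**Lemma 6.** *Suppose that $(\delta-m)/\sqrt m\to x\in[-\infty,\infty]$. If $x$ is finite, suppose also that $\varsigma/m\to1$. Then $\mathbb P(\mathcal R\le1)\to\Phi(x)$.*

*Proof.* Truncating the sequence far enough changes $\delta$, $\varsigma$ and $\mathbb P(\mathcal R\le1)$ by less than $1/m$. We may therefore assume that it is finite, with more than $m$ terms. Let
$$\mathcal C=\Big\{(y_0,y):y_0\ge0,\ \sum_k y_k^2/a_k\le y_0^2\Big\}.$$
We have $\mathcal R=\min\{\sum y_k^2/a_k:\sum y_k\xi_k=\xi_0\}$. So $\mathcal R\le1$ exactly when the kernel of the matrix $(-\xi_0,\xi_1,\xi_2,\dots)$ contains a nonzero point of $\mathcal C$. This kernel is a uniform random subspace of codimension $m$.

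We use two facts on the integer-valued variable $\mathcal V$ whose law is given by the intrinsic volumes of a closed convex cone $\mathcal C$ that is not a subspace.

* The probability that such a subspace meets $\mathcal C\setminus\{0\}$ lies between $\mathbb P(\mathcal V\ge m+1)$ and $\mathbb P(\mathcal V\ge m)$ (Amelunxen et al., 2014, (5.10) and Proposition 5.9).
* The norm $\omega_{\mathcal C}$ of the projection on $\mathcal C$ of a standard Gaussian vector $(g_0,g)$ has the law of $\chi_{\mathcal V}$, a chi variable with $\mathcal V$ degrees of freedom (McCoy and Tropp, 2014).

The idea of deducing a normal limit for $\mathcal V$ from the second fact is that of Goldstein, Nourdin and Peccati (2017).

The unit vectors of $\mathcal C$ are the $(\sqrt{1-|y|^2},y)$ with $\sum y_k^2/p_k\le1$. Hence $\omega_{\mathcal C}$ is the positive part of the maximum of $g'y+g_0\sqrt{1-|y|^2}$ over this ellipsoid. With $\varrho^2=\sum p_kg_k^2$, we get $|\omega_{\mathcal C}-\varrho|\le|g_0|$. Also $\mathbb E(\varrho-\sqrt\delta)^2\le2$ and $\mathbb E(\chi_{\mathcal V}-\sqrt{\mathcal V})^2\le2$. Therefore $\mathbb E(\sqrt{\mathcal V}-\sqrt\delta)^2\le16$, which settles the case of infinite $x$.

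Let $x$ be finite, so that $\sum p_k^2\sim m/2$. Put $y^*_k=p_kg_k/\varrho$. The maximizer $y$ satisfies $g'y\ge\varrho-|g_0|$, whence
$$|y-y^*|^2\le\sum_k(y_k-y_k^*)^2/p_k\le2-2g'y/\varrho\le2|g_0|/\varrho .$$
Since $|y^*|^2\to1/2$ in probability, $\omega_{\mathcal C}=\varrho+g_0/\sqrt2+o_{\mathbb P}(1)$. Lindeberg's theorem gives $\varrho-\sqrt\delta\to\mathcal N(0,1/4)$, and so $\chi_{\mathcal V}-\sqrt\delta\to\mathcal N(0,3/4)$.

Now $\mathcal V\to\infty$ in probability, so the conditional law of $\chi_{\mathcal V}-\sqrt{\mathcal V}$ given $\mathcal V$ tends to $\mathcal N(0,1/2)$. Dividing characteristic functions, we obtain $\sqrt{\mathcal V}-\sqrt\delta\to\mathcal N(0,1/4)$. It remains to note that $\sqrt\delta-\sqrt m\to x/2$. $\square$

### Estimates for Hill's equation

Fix a scalar profile $f$ and work in $L^2([0,1],f\,dx)$. With $\{\cdot\}$ the fractional part, let $K^\circ$ be the positive operator with kernel
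$$k(x-y)=\int_0^1\big(\tfrac12-\{r-x\}\big)\big(\tfrac12-\{r-y\}\big)dr=\sum_{j\ne0}\frac{e^{2\pi ij(x-y)}}{4\pi^2j^2}.$$
The function $k$ is the mean-zero Green function of $-d^2/dx^2$ on the circle. Let $\kappa_1\ge\kappa_2\ge\cdots>0$ be the eigenvalues of the compression $K^\perp$ of $K^\circ$ to the orthogonal complement of $1$. Their inverses are the nonzero periodic eigenvalues of $-y''=lfy$, and
$$\kappa:=\sum_k\kappa_k=\operatorname{tr}K^\circ-\langle1,K^\circ1\rangle=\tfrac1{12}-\Delta(f).$$
Put $\nu=\lambda Y'/Y$ and $\beta=1/(4d^2)-T$.

**Lemma 7.** *We have $Y(\lambda)=\lambda\prod_k(1+\lambda\kappa_k)$ and*
$$\frac1Y+\frac1{12\nu^2}\le T\le\frac1Y+\frac1{12}. \tag{6}$$
*Moreover*
$$2\Delta(f)-\kappa\lambda/2\le\beta(\lambda)\le1/6, \tag{7}$$
*and $|\beta(\lambda)-2\Delta(f)|\le C\lambda$ for $\lambda\le1$.*

*Proof.* Let $x_1<\dots<x_j$ be points of the circle, and let $g_1,\dots,g_j$ be the lengths of the arcs that start at them. We claim that, for real $z$,
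$$\det\big[k(x_a-x_b)-z\big]_{a,b\le j}=\Big(\prod_ig_i\Big)\Big(\sum_i\frac{g_i^3}{12}-z\Big). \tag{8}$$
The associated quadratic form is $\int R^2-z\bar y^2$, where $\bar y=\sum y_a$ and $R(r)=\sum y_a(\frac12-\{r-x_a\})$. The function $R$ has mean zero, slope $-\bar y$, and a jump $y_a$ at $x_a$. For $i<j$, let $h_i$ be its value at the midpoint of arc $i$ minus its value at the midpoint of arc $j$. Then $h_i$ is $y_1+\dots+y_i$ minus a multiple of $\bar y$. So the map $y\mapsto(h_1,\dots,h_{j-1},\bar y)$ has determinant $\pm1$. In these variables the form is
$$\sum_{i<j}g_ih_i^2-\Big(\sum_{i<j}g_ih_i\Big)^2+\Big(\sum_i\frac{g_i^3}{12}-z\Big)\bar y^2 .$$
The part in $h$ has determinant $g_1\cdots g_{j-1}(1-\sum_{i<j}g_i)=\prod_ig_i$, which proves (8).

Let $M_\lambda$ be the measure on nonempty configurations with density $\lambda^j\prod_ig_if(x_i)$ on $\{x_1<\dots<x_j\}$. Picard iteration for the two diagonal entries of the monodromy matrix shows that its total mass is $Y(\lambda)$. By (8) and Fredholm's expansion (Simon, 2005, Chapter 3),
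$$\det\big(I+\lambda(K^\circ-z\,1\otimes1)\big)=1+\int\sum_i\frac{g_i^3}{12}\,dM_\lambda-zY(\lambda). \tag{9}$$
In an orthonormal basis that starts with $1$, the coefficient of $-z$ on the left is $\lambda\det(I+\lambda K^\perp)$. This gives the product formula.

The equation for $u_\lambda$ yields $\lambda\langle1,u_\lambda\rangle=1$ and $u_\lambda+\lambda K^\circ u_\lambda=T$. Thus (9) vanishes at $z=T$. In other words, $T-1/Y$ is the mean of $\sum g_i^3/12$ under $M_\lambda/Y$. Under this law $j$ has mean $\nu$, and $j^{-2}\le\sum g_i^3\le1$. Jensen's inequality gives (6).

Since $1/(4d^2)=\nu^{-2}(1/4+1/Y)$, we deduce from (6) that
$$\frac16-(1-\nu^{-2})\Big(\frac1Y+\frac14\Big)\le\beta\le\frac16-\frac{1-\nu^{-2}}Y .$$
The product formula gives $\nu=1+\sum_k\lambda\kappa_k/(1+\lambda\kappa_k)$. Hence $1-\nu^{-2}\le2\kappa\lambda$ and $Y\ge\lambda$, which prove (7). For $\lambda\le1$ we also have $\nu=1+\kappa\lambda+O(\lambda^2)$ and $Y=\lambda+O(\lambda^2)$, uniformly in $f$. This proves the last claim. $\square$

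The identity $d=\nu\sqrt{Y/(Y+4)}$ now shows that $d$ increases continuously from $0$ to $\infty$. It also gives
$$d(\lambda)\ge\sqrt{\lambda/(\lambda+4)},\qquad d(\lambda)\sim\sqrt\lambda/2\ \text{ as }\lambda\to0,\text{ uniformly in }f. \tag{10}$$

### Reduction for scalar profiles

Let $\rho=f(N\cdot)$, which is again a scalar profile. Denote by $Y_N$ and $\nu_N$ the functions $Y$ and $\nu$ attached to $\rho$.

**Lemma 8.** *For every $\omega>0$, we have $0\le\nu_N(\omega)-Nd(\omega/N^2)\le3$. For every $q\ge1$ there are $\omega\in[q,\,q\int_0^1 f^{-1}]$ and a sequence $(a_k)$ such that $\mathbb P\{\mathcal U_{m,N}(f)\le q\}=\mathbb P(\mathcal R\le1)$ and, with $\lambda=\omega/N^2$,*
$$|\delta-Nd(\lambda)|\le6,\qquad|\varsigma-2\omega\nu_N'(\omega)|\le2,\qquad0\le\frac{N^2}q-T(\lambda)\le8\Big(\frac1N+\frac1{\sqrt q}\Big). \tag{11}$$

*Proof.* Write $Y(\lambda)+2=2\cosh\Omega(\lambda)$, so that $d=\lambda\Omega'=\nu\tanh(\Omega/2)$. The monodromy matrix of $\rho$ at $\omega=N^2\lambda$ is conjugate to the $N$th power of that of $f$ at $\lambda$. Therefore $Y_N+2=2\cosh N\Omega$ and $\nu_N=Nd\coth(N\Omega/2)$. As $\coth x\le1+1/x$,
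$$0\le\nu_N-Nd\le2d/\Omega\le\nu\min(1,2/\Omega).$$
If $\lambda\le1$, then $\nu\le13/12$. If $\lambda>1$, then $\nu\le1+\log(Y/\lambda)\le1+\Omega$. The first claim follows.

Now work in $L^2(\rho\,dx)$. Put $\|\phi\|_\omega^2=\int\phi'^2+\omega\int\rho\phi^2$ and
$$T^*(\omega)=\max_{\phi\in H^1[0,1]}\Big\{2\int_0^1\phi-\|\phi\|_\omega^2\Big\}.$$
The maximizer $u$ solves $-u''+\omega\rho u=1$ with $u'(0)=u'(1)=0$, and $T^*=\int u$. The function $T^*$ is continuous and satisfies $1\le\omega T^*(\omega)\le\int f^{-1}$. Choose $\omega$ such that $T^*(\omega)=1/q$.

Let $\chi_r=\mathbf 1_{[0,r]}-r$, $K=\int_0^1\chi_r\otimes\chi_r\,dr$ and $\mathcal A=\omega(K-q^{-1}1\otimes1)$. We have $\omega\langle1,u\rangle=1$ and $\omega\langle\chi_r,u\rangle=u'(r)$. Hence $\omega Ku=T^*-u$ and $\mathcal Au=-u$. As $K$ is positive, $-1$ is the only negative eigenvalue of $\mathcal A$, and it is simple. Let $a_k$ be the positive eigenvalues.

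Since $W(r)-rW(1)=\int\chi_r\,dW$, the spectral decomposition of $\mathcal A$ gives
$$\omega\Big\{\int_0^1(W(r)-rW(1))(W(r)-rW(1))'dr-\frac{W(1)W(1)'}q\Big\}=\sum_ka_k\xi_k\xi_k'-\xi_0\xi_0'.$$
Here the $\xi_k$ are the integrals against $dW$ of orthonormal eigenfunctions, so they are iid $\mathcal N(0,I_m)$. The left side is positive semidefinite exactly when $\mathcal U_{m,N}(f)\le q$, and the right side exactly when $\mathcal R\le1$.

For the profile $\rho$, we have $K=K^\circ+\bar\chi\otimes\bar\chi$ with $\bar\chi(x)=\frac12-x$. So the quadratic forms of $\mathcal A$ and $\omega K^\perp$ agree on $\{1,\bar\chi\}^\perp$. By the min–max principle, their numbers of eigenvalues above any positive level differ by at most two. The functions $x/(1+x)$ and $2x/(1+x)^2$ have total variation one on $[0,\infty)$. Hence $|\delta-(\nu_N-1)|\le2$ and $|\varsigma-2\omega\nu_N'|\le2$. This proves the first two bounds in (11).

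For the third, let $u^\circ(r)=N^{-2}u_\lambda(Nr)$. This function is positive and $1/N$-periodic, and its second derivative is at least $-1$. Thus $|(u^\circ)'(0)|\le1/N$. At $u^\circ+\phi$, the functional that defines $T^*$ equals
$$N^{-2}T(\lambda)-2(u^\circ)'(0)\{\phi(1)-\phi(0)\}-\|\phi\|_\omega^2 .$$
Let $h=\lceil N\omega^{-1/2}\rceil/N\le1$. Average the inequality $\phi(0)^2\le2\phi(x)^2+2h\int\phi'^2$ against the density $\rho/h$ on $[0,h]$. This gives $\phi(0)^2\le2h\|\phi\|^2_\omega$, and likewise at $1$. Consequently $0\le T^*-N^{-2}T\le8h/N^2$, with $h\le N^{-1}+q^{-1/2}$. $\square$

### From matrix profiles to their traces

**Lemma 9.** *Let $m/N\to0$. For any sequence of profiles,*
$$\mathcal U_{m,N}(\Sigma)=\mathcal T+O_{\mathbb P}\big(m+m^3N^{-3/2}+m^5N^{-3}\big),$$
*where the law of $\mathcal T$ depends only on $m$, $N$ and $f=m^{-1}\operatorname{tr}\Sigma$.*

*Proof.* We use a standard bound. Let $A_c$ be independent matrices, each a sum or integral of terms $gg^*$ with jointly Gaussian centered vectors $g$, such that $\mathbb EA_c\preceq\tau_cI_m$. For a unit vector $x$, the variable $x^*A_cx$ has subexponential norm at most $C\tau_c$. Bernstein's inequality and a net of the sphere (Vershynin, 2018, Sections 2.8 and 4.4) give
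$$\mathbb E\Big\|\sum_c(A_c-\mathbb EA_c)\Big\|\le C\Big(\big(m\textstyle\sum_c\tau_c^2\big)^{1/2}+m\max_c\tau_c\Big). \tag{12}$$

*Step 1: Fourier decomposition.* Put $Z=W(1)$, $B(r)=W(r)-rZ$ and $\bar B=\int_0^1B$. Let $\zeta_k=\int e^{2\pi ikr}dW(r)$ and $w_k=(2\pi k)^{-2}$. By Parseval's identity,
$$\int_0^1BB'=V+\bar B\bar B',\qquad V=\sum_{k\ne0}w_k\zeta_k\zeta_k^*,\qquad\bar B=\sum_{k\ne0}\frac{\zeta_k}{2\pi ik}.$$
Let $M_j=\int_0^1e^{2\pi ijx}\Sigma(x)dx$. Then $\|M_j\|\le1$ and $\operatorname{tr}M_j=mf_j$. The covariance $\mathbb E\zeta_l\zeta_k^*$ equals $M_j$ if $l=k+jN$, and vanishes if $N$ does not divide $l-k$.

So the classes $\{\zeta_l:l\equiv\pm c\bmod N\}$ are independent. The family $\mathcal L=(\zeta_k)_{|k|<N/2}$, which contains $Z=\zeta_0$, has the same law as for $\Sigma=I_m$.

Write $V=V_0+\mathcal E$, where
$$\mathcal E=\sum_{|l|\ge N/2}w_l(\zeta_l\zeta_l^*-I_m),$$
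so that $V_0$ is a function of $\mathcal L$. Each class has total weight at most $CN^{-2}$ in $\mathcal E$. By (12), $\|\mathcal E\|=O_{\mathbb P}(m^{1/2}N^{-3/2})$.

Both $V$ and $V_0$ dominate $w_m$ times a standard Wishart matrix with $2m$ degrees of freedom. Their inverses therefore have norm $O_{\mathbb P}(m)$. With $v=V_0^{-1}Z$, we get $|v|^2=O_{\mathbb P}(m^3)$ and
$$Z'V^{-1}Z=Z'v-v'\mathcal Ev+v'\mathcal EV^{-1}\mathcal Ev=Z'v-v'\mathcal Ev+O_{\mathbb P}(m^5N^{-3}). \tag{13}$$

*Step 2: the linear term.* Given $\mathcal L$ and for $|k|<N/2$, the vector $\zeta_{k+jN}$ has mean $M_j\zeta_k$ and covariance $I_m-M_jM_j^*$. If $N$ is even, the class of $N/2$ is independent of $\mathcal L$. Hence
$$\mathbb E(v'\mathcal Ev\mid\mathcal L)=\sum_{j\ne0}v'M_jD_jM_j^*v,\qquad D_j=\sum_{|k|<N/2}w_{k+jN}(\zeta_k\zeta_k^*-I_m).$$
By (12) and a variance computation,
$$\mathbb E\|D_j\|+\mathbb E|\operatorname{tr}D_j|\le Cj^{-2}m^{1/2}N^{-3/2}. \tag{14}$$

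The classes remain independent given $\mathcal L$. The squared norm of a Gaussian vector has variance at most four times its mean times the trace of the covariance. The conditional variance of $v'\mathcal Ev$ is thus at most
$$CN^{-2}|v|^2\cdot|v|^2\Big(N^{-1}+\sum_j\|D_j\|\Big)=O_{\mathbb P}(m^6N^{-3}).$$

Next, the law of $\mathcal L$ is invariant under rotations of $\mathbb R^m$, and $v$ and $D_j$ are equivariant. To bound
$$\sum_{j\ne0}\big(v'M_jD_jM_j^*v-|f_j|^2v'D_jv\big) \tag{15}$$
in probability, we may therefore replace $M_j$ by $O'M_jO$, where $O$ is uniform on $SO(m)$ and independent of $\mathcal L$.

Fix $\mathcal L$ and put $x=O'M_j^*Ov$. The function $O\mapsto x^*D_jx$ is $4|v|^2\|D_j\|$-Lipschitz for the Hilbert–Schmidt norm. By concentration on $SO(m)$ (Meckes, 2019, Chapter 5), its standard deviation is at most $C|v|^2\|D_j\|/\sqrt m$.

The matrix $\mathbb E_O\,xx^*$ commutes with the rotations that fix $v$, so it is a combination of $vv'$ and $I_m$. Its trace is at most $|v|^2$, and $\mathbb E_O|v'x|^2=|v|^4(|f_j|^2+O(1/m))$. It follows that
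$$\big|\mathbb E_O\,x^*D_jx-|f_j|^2v'D_jv\big|\le C|v|^2(\|D_j\|+|\operatorname{tr}D_j|)/m .$$
By (14), the sum (15) is $O_{\mathbb P}(m^3N^{-3/2})$. In view of (13), $Z'V^{-1}Z$ has the stated expansion, with
$$\mathcal T=Z'v-\sum_{j\ne0}|f_j|^2\,v'D_jv .$$

*Step 3: the term $\bar B\bar B'$.* With $\hat v=V^{-1}Z$, the Sherman–Morrison formula gives
$$Z'V^{-1}Z-\mathcal U_{m,N}(\Sigma)=\frac{(\hat v'\bar B)^2}{1+\bar B'V^{-1}\bar B}. \tag{16}$$
We show that this is $O_{\mathbb P}(m)$.

Put $R(r)=\hat v'(B(r)-\bar B)$, so that $\int R^2=\hat v'Z=O_{\mathbb P}(m^2)$. A cyclic shift of the increments of $W$ by $i/N$ preserves their law, $Z$ and $V$. It turns the numerator $R(0)^2$ into $R(i/N)^2$. It therefore suffices to bound
$$\frac1N\sum_{i=0}^{N-1}R(i/N)^2\le2\int R^2+4|\hat v|^2\|D\|+4(\hat v'Z)^2N^{-2},$$
where $D=\sum_i\int_{i/N}^{(i+1)/N}(W(r)-W(i/N))(W(r)-W(i/N))'dr$. By (12), $\|D\|=O_{\mathbb P}(1/N)$. So the numerator in (16) is $O_{\mathbb P}(m^2)$.

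For the denominator, let $k_0=\lfloor m/4\rfloor$. Split $\bar B=\bar B_1+\bar B_2+\bar B_3$ according to $|k|\le k_0$, $\ k_0<|k|<N/2$ and $|k|\ge N/2$.

We have $\bar B_3=\int\varphi\,dW$, where $\varphi$ is the remainder of the Fourier series of $\frac12-r$. It satisfies $|\varphi(r)|\le C/\{1+N\min(r,1-r)\}$. Bounding $\varphi$ cycle by cycle gives $\mathbb E|\bar B_3|^2\le Cm/N\to0$.

Let $x$ be the projection of $\bar B_2$ on the orthogonal complement of the real and imaginary parts of $\zeta_1,\dots,\zeta_{k_0}$. The vector $\bar B_2$ is independent of this subspace and isotropic, with coordinate variance of order $1/m$. The subspace has dimension at least $m/2$. So $|x|^2$ stays between two positive constants with probability tending to one, and $x'\bar B=|x|^2+o_{\mathbb P}(1)$. By (12),
$$x'Vx\le|x|^2\Big\|\sum_{|k|>k_0}w_k\zeta_k\zeta_k^*\Big\|=O_{\mathbb P}(1/m).$$
Since $\bar B'V^{-1}\bar B\ge(x'\bar B)^2/x'Vx$, the inverse of the denominator in (16) is $O_{\mathbb P}(1/m)$. $\square$

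### Proof of Theorem 2

The remainder in Lemma 9 is $o_{\mathbb P}(m^{3/2}+m^4/N^2)$. Applying that lemma to $\Sigma_m$ and to $(m^{-1}\operatorname{tr}\Sigma_m)I_m$, we may assume that the profiles are scalar.

Let $q=4m^2(1+y)$ with $y\to0$. By (11), $T(\lambda)=N^2/q+O(1/m)\to\infty$. Since (6) gives $T\le1/\lambda+1/12$, we have $\lambda\to0$. Lemma 7 then yields
$$\frac1{4N^2d(\lambda)^2}=\frac{T(\lambda)+\beta(\lambda)}{N^2}=\frac1q+\frac{2\Delta+o(1)}{N^2}.$$
By (11) again,
$$\delta=m+\frac{my}2(1+o(1))-(4\Delta+o(1))\frac{m^3}{N^2}+O(1). \tag{17}$$
Lemma 8 and (10) show that $\nu_N(b\omega)/m\to\sqrt b$ for each fixed $b>0$. As $\nu_N$ is concave, the derivatives at $b=1$ converge too. Thus $\omega\nu_N'(\omega)/m\to1/2$, and $\varsigma/m\to1$.

If $\tau<\infty$, take $y=2x/\sqrt m$. By (17) and Lemma 6,
$$\mathbb P\{\mathcal U_{m,N}\le4m^2+8xm^{3/2}\}\to\Phi(x-4\tau\Delta).$$
The constant profile gives $c_m=4m^2+8(z_\alpha+o(1))m^{3/2}$, and (i) follows.

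If $\tau=\infty$, take $y=xm^2/(4N^2)$. Then $\delta-m=(x/8-4\Delta+o(1))m^3/N^2$, and $m^3/N^2\gg\sqrt m$. By Lemma 6, $\mathbb P\{\mathcal U_{m,N}\le4m^2+xm^4/N^2\}$ tends to $1$ if $x>32\Delta$ and to $0$ if $x<32\Delta$. This proves (ii). $\square$

### Proof of Corollary 3

Let $\tau<\infty$, so that $m/N\to0$. Every sequence of profiles has a subsequence along which $\Delta(\Sigma_m)$ converges to a limit at most $1/12$. Scalar profiles attain the limit $1/12$. The result follows from Theorem 2(i).

If $\tau=\infty$, put $N'=N\lceil m^{9/8}/N\rceil$, so that $m\ll N'\ll m^{5/4}$. Fix a nonconstant scalar profile $f$. The profile $f(N'\cdot/N)$ observed over $N$ cycles is $f$ observed over $N'$ cycles, and Theorem 2(ii) applies. $\square$

### Proof of Theorem 4 and Corollary 5

The function $T(\lambda)$ is the maximum of $2\int\phi-\int\phi'^2-\lambda\int f\phi^2$ over periodic $\phi$. It is thus continuous and strictly decreasing, and $1\le\lambda T\le\int f^{-1}$. Testing with $\phi/\lambda$, where $\phi$ is smooth and close to $1/f$, shows that $\lambda T\to\int f^{-1}$ as $\lambda\to\infty$.

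Weyl's law for the periodic problem reads $1/\kappa_k\sim(\pi k/\int\sqrt f)^2$. It gives $d\sim\nu\sim\frac12\sqrt\lambda\int\sqrt f$ as $\lambda\to\infty$. In particular, $\ell_f(\gamma)\to\ell_f(\infty)$ as $\gamma\to\infty$.

(i) Apply Lemma 8 with $q=bm^2$. If $\gamma<\infty$, then $T(\lambda)\to1/(b\gamma^2)$ by (11). So $\lambda$ converges to some $\lambda_b$, and $\delta/m\to d(\lambda_b)/\gamma$. This limit is above one if $b>\ell_f(\gamma)$ and below one if $b<\ell_f(\gamma)$.

If $\gamma=\infty$, then $\lambda\ge q/N^2\to\infty$. Moreover $\lambda T(\lambda)\le\omega/q\le\int f^{-1}$, so $\omega\sim q\int f^{-1}$. Therefore $\delta/m\to\{b/\ell_f(\infty)\}^{1/2}$. In both cases Lemma 6 concludes.

(ii) For nonconstant $f$, the strict Jensen inequality gives $\int f^{-1}>(\int\sqrt f)^{-2}$, that is, $\ell_f(\infty)<4$. For finite $\gamma$ and $\lambda=d^{-1}(\gamma)$, the definition of $\beta$ gives
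$$\ell_f(\gamma)=\frac4{1-4\gamma^2\beta(\lambda)} .$$
If $\gamma<1$, then $\lambda\le4\gamma^2/(1-\gamma^2)$ by (10). Hence, by (7) and the identity $\kappa+\Delta(f)=1/12$,
$$\beta(\lambda)\ge2\Delta(f)-\frac{2\kappa\gamma^2}{1-\gamma^2}=\frac{12\Delta(f)-\gamma^2}{6(1-\gamma^2)}. \tag{18}$$
This is positive when $\gamma^2<12\Delta(f)$.

(iii) As $\Delta(f)\to1/12$, the bound (18) tends to $1/6$. By (i), any $b<12/(3-2\gamma^2)$ thus leaves a profile for which $\mathbb P\{\mathcal U_{m,N}(f)>bm^2\}\to1$.

Conversely, (7) and (11) give, for every $f$,
$$\frac1{4N^2d(\lambda)^2}\le\frac1{bm^2}+\frac1{6N^2}.$$
If $b>12/(3-2\gamma^2)$, then $\liminf\delta/m>1$ along any sequence of scalar profiles. By Lemma 6, $\sup_f\mathbb P\{\mathcal U_{m,N}(f)>bm^2\}\to0$.

For Corollary 5, choose $\gamma_2$ such that $\ell_f<4$ on $[\gamma_2,\infty]$. Pass to subsequences along which $m/N$ converges in $[0,\infty]$. Then apply Theorem 2 if the limit is zero, and Theorem 4 together with $c_m\sim4m^2$ otherwise. $\square$
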